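# A Tight Conditional Limit on the Throughput of Polynomial-Complexity Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—With static channels, schedulers of linear complexity attain the whole capacity region of a wireless network and pay only in delay. We show that, under complexity assumptions, this fails when channels fluctuate. Consider arbitrary conflict graphs whose links are independently usable with probability $p$. Assuming either keyless multi-collision-resistant hashing or near-optimally hard total search problems, the largest fraction of capacity that a polynomial-complexity scheduler can guarantee is exactly $p$. A scheduler that never looks at the channels already attains this fraction. The bound allows unlimited delay and any polynomial coherence time. In the orthogonal-channel cognitive radio model of Xue and Ekici, with independent primary users, a throughput-optimal polynomial scheduler exists if and only if NP ⊆ P/poly. With arbitrarily correlated primary users, the guaranteed fraction in that model is at most 94/95 unless NP ⊆ P/poly.**

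## I. Introduction

In a cognitive radio network (CRN), secondary users transmit on channels that primary users (PUs) leave idle. An opportunistic scheduler observes which channels are available and selects a compatible set of links. Back-pressure scheduling [1], [2] does so with optimal throughput, but it solves a maximum weight problem in every slot, and that problem is often NP-hard [3].

Xue and Ekici [4] developed back-pressure control for multi-hop CRNs. They proved that a $\gamma$-approximation to the weight problem gives a fraction $\gamma$ of the optimal throughput, and obtained $\gamma=1/3$ with a greedy rule. Their work leaves a basic question open: must a low-complexity scheduler lose any throughput?

NP-hardness does not answer it. With static channels, the pick-and-compare algorithm of Tassiulas [5] and adaptive CSMA [6] are throughput-optimal even when the weight problem is inapproximable. They spread the search over exponentially many slots. Accordingly, the impossibility theorem of Shah, Tse and Tsitsiklis [7], the closest earlier result, concerns policies that also keep queues polynomially bounded.

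Several works extend these algorithms to varying channels. One can remember a schedule for every joint channel state, at the cost of exponential memory (cf. [8]). Lotfinezhad, Liang and Sousa [9] analyze randomized schedulers with linear memory, and Yun, Shin and Yi [10] analyze channel-aware CSMA. Their guarantees depend on how fast the channels change. These results describe particular algorithms. We know of no earlier throughput bound that covers all efficient schedulers without restricting delay.

Our contributions are the following.

1. For arbitrary conflict graphs with independent ON/OFF links, the best guarantee of a polynomial scheduler is exactly the ON probability $p$, under either of two cryptographic assumptions (Theorem 1). In the worst case, such a scheduler gains nothing from knowing the channel state.
2. Under a weaker exponential hardness assumption, a constant loss remains when $p$ is small (Theorem 1).
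3. For the interference model of [4] with independent PUs, polynomial throughput-optimal scheduling is equivalent to NP ⊆ P/poly. For arbitrarily correlated PUs, we prove a converse to the approximation theorem of [4], which gives the bound 94/95 unless NP ⊆ P/poly (Proposition 2 and Theorem 2).

The proof of Theorem 1 uses the consistency graph of Feige et al. [11] and probabilistically checkable proofs of proximity [12]–[14]. The usual reduction does not apply, because the network is known in advance and the only fresh input is random noise. We build a network in layers. Transmitting in a layer requires a certificate for the choices made in every earlier layer, and efficiently certified choices cannot correlate with the noise. At most one layer can therefore be served opportunistically in a slot.

Section II gives the model. Section III proves the tight bound, and Section IV treats orthogonal channels. Section V discusses delayed channel information and the assumptions, and Section VI concludes.

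## II. Network Model

### A. Channels and Interference

Time is slotted, and $n$ is the total number of nodes, links, channels and commodities. We write $S_l(t)=1$ if channel $l$ is idle in slot $t$. A scheduled link moves one packet if its channel is idle. The scheduler sees $\mathbf S(t)$ before it acts, as in [4, Sec. V-A], so it never needs to collide with a PU.

We consider two interference models.

* **Conflict-graph networks.** Every link has its own channel state. A schedule is an independent set in a given graph on the links.
* **Orthogonal-channel CRNs** [4]. Every link can access a given set of channels. A schedule is a set of link-channel pairs that uses each node and each channel at most once.

Channels are *$(p,\theta)$-independent*, with $0<p<1$ and $0<\theta\le1$, if they are independent stationary chains of the following form. In each slot a channel redraws its state from Bernoulli$(p)$ with probability $\theta$, and otherwise keeps it. Thus $\theta=1$ gives i.i.d. states, and $1/\theta$ is the coherence time.

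Let $\Gamma$ be the polytope of mean link service vectors produced by randomized maps from states to schedules. The capacity region $\Lambda$ consists of the arrival rate vectors that can be routed within some vector of $\Gamma$. Arrivals are bounded, i.i.d., and independent of the channels. A stationary randomized policy whose service rates strictly exceed the routed loads is stable [2].

### B. Schedulers and Efficiency

A scheduler may depend arbitrarily on the network, the channel law and the arrival rates. We call it **polynomial** if there is a constant $d$ with the following property. For every $t$ and $\tau\le t$, fix the arrivals, the scheduler's coins, and the channel states up to slot $t-\tau$. Then the schedule in slot $t$ is computed from $\mathbf S(t-\tau+1),\dots,\mathbf S(t)$ by a Boolean circuit of size at most $(n\tau)^d$.

This includes every algorithm that uses polynomial time per slot and polynomial memory, and reads a polynomial-length summary of each backlog. Indeed, its memory at time $t-\tau$ is fixed, and each backlog then has only $O(\tau)$ possible values in each of the next $\tau$ slots. Precomputation is unlimited.

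A scheduler has **efficiency** $\gamma$ on a class of networks if, on each of them, it stabilizes $\gamma'\lambda$ for all $\lambda\in\Lambda$ and $\gamma'<\gamma$. It is *throughput-optimal* if it has efficiency 1. No bound on queue size or delay is imposed.

### C. Hardness Assumptions

**Assumption (M).** For every $\epsilon>0$ there is a polynomial-time function $h:\{0,1\}^m\to\{0,1\}^{\lfloor\epsilon m\rfloor}$ with the following property. Fix a polynomial $s$ and $\eta>0$, and let $m$ be large. For every circuit $B$ of size $s(m)$ with uniformly random inputs, and every value $v$, some set $X$ of at most $2^{\sqrt m}$ strings satisfies
$$\Pr\{h(B)=v,\ B\notin X\}\le\eta .$$

This follows from the weak multi-collision resistance of keyless hash functions, introduced by Bitansky, Kalai and Paneth [15], at compression ratio $\epsilon$. If (M) fails, repeated runs of one circuit produce any desired polynomial number of distinct strings with a common hash value.

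**Assumption (O$_c$)**, for $0<c<1$. There are polynomial-size predicates $R_m(x,y)$ such that every $x\in\{0,1\}^m$ has a solution $y$. For every polynomial $s$ and all large $m$, no circuit of size $s(m)$ finds solutions for more than $2^{(1-c)m}$ of the strings $x$.

For example, a permutation that polynomial-size circuits invert with probability at most $2^{-cm}$ gives (O$_c$). Elliptic-curve discrete logarithms are the usual candidate for $c$ arbitrarily close to 1. They have this hardness against generic algorithms with preprocessing [16].

## III. The Throughput Limit for Independent Channels

### A. Main Result

*Theorem 1:* Fix $p\in(0,1)$ and $a\ge0$. Consider conflict-graph networks with $(p,\theta)$-independent channels, where $\theta=\theta(n)\ge n^{-a}$.

1. A polynomial scheduler that ignores the channel states has efficiency $p$.
2. Assume (M), or assume (O$_c$) for every $c<1$. For each $\epsilon>0$ there is a sequence of single-hop networks, each with a vector $\lambda\in\Lambda$, such that every polynomial scheduler is unstable at $(p+\epsilon)\lambda$ on all but finitely many of them. Hence the best efficiency is exactly $p$.
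3. Assume (O$_c$) for one value of $c$. For each $\epsilon>0$ and all $p\le p_0(c,\epsilon)$, no polynomial scheduler has efficiency above $1-c+\epsilon$.

*Remark 1:* The theorem also holds for 2-hop interference on arbitrary graphs, by the representation used in [3]. Give each link $e$ private endpoints $u_e,v_e$, and join $u_e$ to $u_f$ whenever $e$ and $f$ conflict.

We use three lemmas. The first removes the queues from the problem.

Call a network *single-hop* if each commodity belongs to one link and cannot be delivered without crossing it. Give these links weights $w_e\ge0$. The *value* of a schedule is the weight of its links that are on idle channels. Define:

* $W$, the largest weight of a schedule;
* $\mathrm{OPT}$, the expected maximum value in a stationary state;
* $\mathrm{ALG}(s)$, the largest expected value of a size-$s$ circuit mapping states to schedules.

*Lemma 1:* There is $\lambda\in\Lambda$ such that any scheduler with expected value at most $\beta\,\mathrm{OPT}$ in all late slots is unstable at $\gamma\lambda$ for $\gamma>\beta$, provided $\mathrm{OPT}>0$.

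With $(p,\theta)$-independent channels, a polynomial scheduler has expected value at most
$$\mathrm{ALG}\big((n\tau)^d\big)+W/n,\qquad \tau=\lceil 2\theta^{-1}\ln n\rceil, \tag{1}$$
in every slot $t>\tau$. If the states are i.i.d. in time, with any joint law, the bound is $\mathrm{ALG}(n^d)$.

*Proof:* See Appendix A. ■

The second lemma supplies choices that can match a random state, although no efficient algorithm can make them do so.

Let $q=2^b$. A *word* is an element $x\in[q]^\ell$. Its score on a binary $\ell\times q$ array $T$ is
$$\mathrm{sc}(x,T)=\frac1\ell\sum_{u=1}^{\ell}T(u,x_u).$$
A *frame* for a bit vector $S$ is an injection $\phi$ from $[\ell]\times[q]$ to the coordinates of $S$. It defines an array $S\circ\phi$.

Given polynomial-size predicates $R_\ell(x,y)$, call $(x,y)$ a *valid pair*, and $x$ a *valid word*, if $R_\ell(x,y)=1$. The predicates are **$(\alpha,\beta)$-blinding** if the following hold as $\ell\to\infty$.

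* **(B1)** If $T$ has independent Bernoulli$(p)$ entries, the expected maximum score of a valid word is at least $\alpha-o(1)$.
* **(B2)** Fix a polynomial $s$. Let $S$ consist of at most $s(\ell)$ independent Bernoulli$(p)$ bits, let $B$ be a circuit of size $s(\ell)$, and let $\Phi$ be a set of at most $2^{\sqrt\ell}$ frames. Uniformly in these choices, the probability that $B(S)$ is a valid pair $(x,y)$ with $\max_{\phi\in\Phi}\mathrm{sc}(x,S\circ\phi)\ge\beta$ is $o(1)$.

Let $D(\beta\|p)$ denote binary relative entropy in bits.

*Lemma 2:* Let $0<\eta<1/4$, and let $b$ be the least positive integer with $p2^b\ge\ln(1/\eta)$.

1. Under (M), there are $(1-3\eta,\ p+\eta)$-blinding predicates.
2. Under (O$_c$), there are $(1-\eta,\ \beta)$-blinding predicates whenever $p<\beta<1$ and $D(\beta\|p)>(1-c)b$.

*Proof:* See Appendix B. ■

The third lemma checks validity through local tests. A *test* reads some Boolean variables. Depending on their values, it either rejects, or passes and makes claims of the form "$x_u=a$".

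*Lemma 3:* Fix $b$, a constant $\zeta\in(0,1)$, and polynomial-size predicates $R_\ell$ that have valid words. For each $\ell$ there are polynomially many variables, a polynomial-length list of tests each reading $O(1)$ variables, and a polynomial-size circuit Dec, with the following properties.

* **(C1)** For every valid word $x$, some assignment passes all tests and produces only true claims about $x$.
* **(C2)** Let $z$ be an assignment and $\tilde x$ a partially specified word. Suppose that a fraction at least $\zeta$ of the tests pass under $z$ without contradicting $\tilde x$. Then $\mathrm{Dec}(z)$ is a valid pair $(x,y)$, and $x$ disagrees with $\tilde x$ in at most $\zeta\ell$ specified positions.

*Proof:* See Appendix C. ■

### B. The Layered Network

*Proposition 1:* Suppose that $(\alpha,\beta)$-blinding predicates exist, with $\alpha>0$, and let $\epsilon>0$. Then there is a sequence of weighted single-hop conflict-graph networks with $n\to\infty$, $W=O(1)$ and $\mathrm{OPT}=\Omega(1)$, such that for every polynomial $s$, eventually
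$$\mathrm{ALG}(s(n))\le(\beta/\alpha+\epsilon)\,\mathrm{OPT}.$$

*Proof:* Fix a small $\zeta>0$, put $k=\lceil1/\zeta\rceil$, and let $m\to\infty$.

**Construction.** There are $k$ layers. Layer $j$ has $\ell_j$ *cells*, each a set of links. Every link has private endpoints and an *index* in $[q]$. Links in layer $j$ have weight $1/\ell_j$.

Layer 1 has $\ell_1=m$ cells, each with one link per index. Put $Z_1=\emptyset$.

To build layer $j\ge2$, take for each $i<j$ a new copy of the tests of Lemma 3 for words of length $\ell_i$. These copies use disjoint variable sets $Z_{j,i}$, whose union is $Z_j$.

Create a cell for each tuple consisting of one test for every $i<j$. Repeat all cells equally often, so that
$$\ell_j\ge\max\{m,|Z_j|^2\}. \tag{2}$$
A *view* of a cell is an assignment to the variables read by its tests. The cell contains one link for each pair consisting of an index and a view that passes all of its tests.

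Two links conflict in exactly the following cases.

1. They lie in the same cell.
2. They lie in the same layer, and their views disagree on a variable.
3. One has index $a$ and lies in cell $u$ of layer $i$. The other lies in a later layer, and its test for layer $i$ claims $x_u=a'$ for some $a'\ne a$.

Since $k$ is constant, $n$ is polynomial in $m$. By the first rule, each layer contributes at most 1 to the weight, so $W\le k$.

For the analysis only, add an independent dummy Bernoulli$(p)$ state for every combination of a cell, a rejected view and an index. Each assignment $z$ to $Z_j$ then defines a frame $\phi_{j,z}$. It maps $(u,a)$ to the state associated with cell $u$, index $a$, and the view prescribed by $z$. By (2), layer $j$ has at most $2^{\sqrt{\ell_j}}$ such frames.

**An unrestricted scheduler.** We choose valid words $x^1,\dots,x^k$ in order. Given the earlier words, (C1) provides an assignment $z^j$ to $Z_j$ that passes every test and makes only true claims about them. Let $x^j$ be a valid word of maximum score in the frame $\phi_{j,z^j}$. In cell $u$, schedule the link with index $x^j_u$ and the view prescribed by $z^j$.

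No two of these links conflict. The assignment $z^j$ depends only on states in earlier layers, so conditionally on it, the array of layer $j$ has independent Bernoulli$(p)$ entries. By (B1),
$$\mathrm{OPT}\ge k\alpha-o(1). \tag{3}$$

**A polynomial-size circuit.** Consider the schedule that such a circuit outputs. By the second rule, the scheduled views in layer $i$ are consistent. Extend them by zeros to an assignment $z^i$ to $Z_i$. The scheduled indices form a partial word $\tilde x^i$. Let $f_i$ be the value collected in layer $i$.

Call a layer *active* if at least a fraction $\zeta$ of its cells contain a scheduled link. Let $J$ be the last active layer, with $J=0$ if there is none. Then $f_i<\zeta$ for $i>J$.

Now let $i<J$. Every test for layer $i$ occurs in equally many cells of layer $J$. Hence at least a fraction $\zeta$ of these tests occur in cells with a scheduled link. They pass under $z^J$, and by the third rule they do not contradict $\tilde x^i$.

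By (C2), applying Dec to the restriction of $z^J$ to $Z_{J,i}$ gives a valid pair $(x,y)$. The word $x$ disagrees with $\tilde x^i$ in at most $\zeta\ell_i$ positions. At every position where they agree, the frame $\phi_{i,z^i}$ points to the scheduled link. Therefore
$$\mathrm{sc}(x,S\circ\phi_{i,z^i})\ge f_i-\zeta. \tag{4}$$

For fixed $i$, one circuit can compute the schedule, find $J$, and run Dec. Its size is polynomial in $m$, hence in $\ell_i$. By (B2) and (4),
$$\Pr\{i<J,\ f_i\ge\beta+\zeta\}=o(1).$$

With probability $1-o(1)$, every layer other than $J$ thus contributes at most $\beta+\zeta$. Layer $J$ contributes at most 1. Consequently
$$\mathrm{ALG}(s(n))\le1+k(\beta+\zeta)+o(1)\le k(\beta+2\zeta)+o(1). \tag{5}$$
Comparing (3) with (5) and taking $\zeta<\alpha\epsilon/2$ completes the proof. ■

### C. Proof of Theorem 1

For part 1, take a randomized map from states to schedules with mean service vector $r\in\Gamma$. In each slot, apply it to a privately sampled state. Link $e$ is then scheduled with probability at least $r_e$, independently of its true channel. Its service rate is at least $pr_e$, which gives efficiency $p$. Once the coins are fixed, the schedule is constant, so this scheduler is polynomial.

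For part 2, fix a small $\eta$. Under (M), Lemma 2 gives $(1-3\eta,p+\eta)$-blinding predicates. Under the other assumption, choose $c$ so close to 1 that $D(p+\eta\|p)>(1-c)b$. This gives $(1-\eta,p+\eta)$-blinding predicates.

In both cases $\beta/\alpha\to p$ as $\eta\to0$. Since $\theta\ge n^{-a}$, the circuit size in (1) is polynomial, and the error $W/n$ is $o(\mathrm{OPT})$. Proposition 1 and Lemma 1 give the claim.

For part 3, take a small $\eta<c$ and put $\beta=1-c+\eta$. As $p\to0$,
$$b=\log_2(1/p)+O(1),\qquad D(\beta\|p)\ge\beta\log_2(1/p)-1.$$
So $D(\beta\|p)>(1-c)b$ for all small $p$. The same argument applies, now with $\beta/\alpha=(1-c+\eta)/(1-\eta)$. ■

## IV. Orthogonal-Channel Cognitive Radio Networks

In the model of [4], greedy scheduling has efficiency $1/3$ for every $p$, so Theorem 1 cannot hold there as stated. Some loss is nevertheless unavoidable, and a worst-case assumption suffices to show it.

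We begin with a converse to [4, Theorem 2], using Yao's minimax argument [17]. Call the PUs *arbitrarily correlated* if $\mathbf S(t)$ is i.i.d. in time with an arbitrary joint law. Such processes are included in the Markov model of [4].

*Proposition 2:* Suppose that a polynomial scheduler has efficiency $\gamma$ on a single-hop network for all arbitrarily correlated PUs. Then for all weights $w\ge0$ and all $\epsilon\in(0,\gamma)$, a circuit of size $\mathrm{poly}(n)/\epsilon$ finds a $(\gamma-\epsilon)$-approximate maximum value schedule in every state.

*Proof:* Let $V(S)$ be the maximum value in state $S$, and let $A(S)$ be the value obtained by a circuit $A$. By Lemma 1, for every law of $S$ some circuit of size $n^d$ satisfies $\mathbb E[A(S)-\gamma V(S)]\ge0$.

There are finitely many states and circuits. The minimax theorem therefore gives a random circuit $A$ with $\mathbb E A(S)\ge\gamma V(S)$ for every $S$. Since $A(S)\le V(S)$,
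$$\Pr\{A(S)\ge(\gamma-\epsilon)V(S)\}\ge\epsilon.$$
Draw $\lceil(n+1)/\epsilon\rceil$ independent circuits. A union bound over at most $2^n$ states shows that, with positive probability, every state is handled by one of them. Fix such a list and output its best schedule.

The comparisons take polynomial size. By Cramer's rule, any real weight vector orders $\{0,1\}^n$ in the same way as some integer vector with polynomially many bits. ■

*Theorem 2:* Consider orthogonal-channel CRNs.

1. Fix $p\in(0,1)$ and $\theta>0$. A throughput-optimal polynomial scheduler for $(p,\theta)$-independent channels exists if and only if NP ⊆ P/poly.
2. Unless NP ⊆ P/poly, no polynomial scheduler has efficiency above $94/95$ for arbitrarily correlated PUs.

*Proof:* As in hardness results with preprocessing [18], we use one network that contains all instances of a given size. It has $m$ transmitters, $m$ receivers, and a unit-weight link from each transmitter to each receiver. For every set of at most three links, it has $m$ channels accessible to exactly those links. This network is single-hop and has polynomial size.

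Take a three-dimensional matching instance with at most $m$ elements per class and at most three occurrences of each element. Identify the first two classes with the transmitters and receivers. For each element of the third class, select a distinct channel whose links are the pairs that form triples with it. Make exactly these channels idle. The sets of successful transmissions are then exactly the matchings of the instance.

Chlebík and Chlebíková [19] proved that approximating this problem within any constant factor below $95/94$ is NP-hard, even with two occurrences of each element. Proposition 2 now gives part 2.

For part 1, suppose that NP ⊄ P/poly, and fix a polynomial scheduler. For some $m$, every scheduling circuit of size $n^d$ is suboptimal in at least one state.

Let $L$ be the number of channels. In any slot, all channels redraw with probability $\theta^L$, and the new state is then independent of the past. Apply the definition of a polynomial scheduler with $\tau=1$. Its expected value in every slot is at most
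$$\mathrm{OPT}-\big(\theta\min\{p,1-p\}\big)^L.$$
By Lemma 1, it is not throughput-optimal.

Conversely, suppose that NP ⊆ P/poly. Every vertex of $\Gamma$ uniquely maximizes some linear function, and is attained by maximizing that function in each state. As above, its coefficients may be replaced by integers with polynomially many bits. The maximization then has a polynomial-size circuit. Choosing among these circuits at random attains any point of $\Gamma$, and hence efficiency 1. ■

## V. Further Discussions

### A. Delayed Channel States and Collision Constraints

The main algorithm of [4] knows only $\mathbf S(t-1)$ and must keep the collision rate on channel $l$ below $\rho_l$. The upper bound of Theorem 1 carries over to this information model when $\theta<1$ and $\theta\le\min_l\rho_l$.

An unrestricted scheduler can treat $\mathbf S(t-1)$ as the current state and use only channels that were idle. Each transmission then succeeds with probability at least $1-\theta$, and each collision rate is at most $\theta$. So the capacity region contains $(1-\theta)\Lambda$. A polynomial scheduler with delayed information still obeys (1). Under either assumption of Theorem 1, part 2, its efficiency on conflict-graph networks is at most $p/(1-\theta)$.

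### B. Role of the Assumptions

Some hardness assumption is necessary. The last paragraph of the proof of Theorem 2 also applies to conflict graphs, so NP ⊆ P/poly would give efficiency 1 there.

Moreover, Proposition 1 yields an NP search problem that is hard on average over independent input bits. Deriving that conclusion from NP ⊄ P/poly alone would amount to a worst-case to average-case reduction for NP, which is not known.

The bounds are asymptotic and concern worst-case topologies. The layered networks have large conflict degrees, and the results do not exclude better guarantees for geometric or bounded-degree networks.

## VI. Conclusions

With static channels, delay can substitute for computation. Under the stated assumptions, it cannot do so when channels change on a polynomial time scale. For arbitrary conflict graphs with independent ON/OFF links, the best polynomial-complexity guarantee equals that of ignoring the channels.

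For orthogonal-channel CRNs, we proved a constant loss with correlated PUs. With independent PUs, the loss proved here is positive but exponentially small. Whether it is a constant in that case remains open.

## Appendix A: Proof of Lemma 1

Fix an optimal schedule for each state, and let $\lambda_e$ be the probability that link $e$ succeeds under this rule. Then $\lambda\in\Lambda$ and $\sum_e w_e\lambda_e=\mathrm{OPT}$.

Give each packet the weight of its link. At rates $\gamma\lambda$, weight arrives at rate $\gamma\,\mathrm{OPT}$. The total weight delivered is at most the total value of the schedules used. If the expected value per slot is eventually at most $\beta\,\mathrm{OPT}$ with $\beta<\gamma$, the expected weighted backlog grows linearly.

To prove (1), condition on the arrivals, the coins, and all channel randomness except the value of each channel's last redraw in $(t-\tau,t]$. Every channel has such a redraw, except with probability at most $n(1-\theta)^\tau\le1/n$.

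When they all do, the unconditioned values are independent Bernoulli$(p)$ bits and together equal $\mathbf S(t)$. Every channel state in the last $\tau$ slots is either one of these bits or a constant. The schedule is therefore computed from $\mathbf S(t)$ by a circuit of size $(n\tau)^d$. The exceptional event contributes at most $W/n$.

If the states are i.i.d. in time, condition on the past and take $\tau=1$. ■

## Appendix B: Proof of Lemma 2

Identify words with strings of $m=b\ell$ bits. A row of $T$ contains no 1 with probability $(1-p)^q\le\eta$. So a best unrestricted word $x^*(T)$ has expected score at least $1-\eta$.

**Part 1.** Take $h$ from (M) with $\epsilon=\eta^2/b$. By Markov's inequality, $x^*(T)$ scores at least $1-2\eta$ with probability at least $1/2$. Hence some hash value $v$ satisfies
$$\Pr\{h(x^*(T))=v,\ \mathrm{sc}(x^*(T),T)\ge1-2\eta\}\ge2^{-\eta^2\ell-1}. \tag{6}$$
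Declare $x$ valid when $h(x)=v$. No witness is needed.

Let $g(T)$ be the maximum score of a valid word. Changing one row changes $g$ by at most $1/\ell$. McDiarmid's inequality gives
$$\Pr\{g\ge\mathbb Eg+\eta\}\le e^{-2\eta^2\ell}.$$
For large $\ell$, this is smaller than the right side of (6). Therefore $\mathbb Eg\ge1-3\eta$, which is (B1).

For (B2), a polynomial-size circuit can sample $S$ from uniform bits up to total variation error $o(1)$. By (M), there is a fixed set $X$ of at most $2^{\sqrt m}$ words such that $B(S)$ outputs a valid word outside $X$ with probability $o(1)$.

For each fixed word and frame, Hoeffding's inequality bounds the probability of a score of at least $p+\eta$ by $e^{-2\eta^2\ell}$. A union bound over $X\times\Phi$ gives
$$2^{\sqrt m+\sqrt\ell}e^{-2\eta^2\ell}=o(1).$$

**Part 2.** Use the predicates of (O$_c$). Every word is valid, so (B1) holds with $\alpha=1-\eta$. For (B2), we use a planting argument of the kind used for correlation-intractable hashing [20].

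Fix a frame $\phi$. Let $E_x$ be the event that $B(S)$ is a valid pair with word $x$, and that $x$ scores at least $\beta$ in this frame. Let $P$ be the law of $S$. Let $P_x$ be the law in which the $\ell$ coordinates $\phi(u,x_u)$ are Bernoulli$(\beta)$ instead.

If $j$ of those coordinates equal 1, the likelihood ratio is
$$\frac{dP_x}{dP}=\Big(\frac\beta p\Big)^j\Big(\frac{1-\beta}{1-p}\Big)^{\ell-j}.$$
This increases with $j$, so it is at least $2^{\ell D(\beta\|p)}$ on $E_x$.

Consider the following solver. Draw a Bernoulli$(p)$ vector $S^0$ and an independent Bernoulli$(\beta)$ vector $S^1$. On input $x$, take the coordinates $\phi(u,x_u)$ from $S^1$ and all others from $S^0$, and run $B$. The expected number of instances solved is at least
$$\sum_xP_x(E_x)\ge2^{\ell D(\beta\|p)}\sum_xP(E_x).$$

For each fixed $S^0,S^1$, the solver is a polynomial-size circuit. By (O$_c$), it solves at most $2^{(1-c)b\ell}$ instances. Thus
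$$\sum_xP(E_x)\le2^{-\ell\,[D(\beta\|p)-(1-c)b]}.$$
Summing over at most $2^{\sqrt\ell}$ frames gives $o(1)$. ■

## Appendix C: Proof of Lemma 3

We use two published results.

* **Proofs of proximity** [14], following [12], [13], stated in 3-CNF form. There is a constant $\kappa>0$ such that every circuit with input variables $X$ has a polynomial-size 3-CNF formula on variables $X\cup Y$ with two properties. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance at least $\delta$ from all accepted inputs, every extension violates at least a fraction $\kappa\delta$ of the clauses.
* **Error-correcting codes** [21]. There are binary codes with polynomial-time encoding Enc, and polynomial-time decoding from a fixed fraction $\delta_0>0$ of errors.

Let $m=b\ell$, and let $N$ be the length of $\mathrm{Enc}(x,y)$. The *canonical string* of $(x,y)$ consists of $N$ copies of $x$ followed by $m$ copies of $\mathrm{Enc}(x,y)$. Its two halves have equal length. Apply the first result to a circuit that accepts exactly the canonical strings of valid pairs.

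Put $\delta=\min\{\delta_0/2,\ \zeta/(4b)\}$. Choose a constant $r$ with
$$(1-\kappa\delta)^r<\zeta,\qquad(1-\zeta/2)^r<\zeta.$$

A test consists of $r$ clauses and $r$ pairs $(u,i)\in[\ell]\times[N]$. The list contains all such ordered choices. A test passes if its clauses are satisfied. For each of its pairs $(u,i)$, it reads symbol $u$ of the $i$-th copy of $x$ and claims that $x_u$ has this value. It reads at most $r(3+b)$ variables, and the list has polynomial length. Property (C1) follows by extending a canonical string to a satisfying assignment.

The circuit Dec decodes each of the $m$ purported codewords. It outputs a resulting valid pair whose canonical string is within relative distance $\delta$ of $z|_X$, if there is one.

Assume the hypothesis of (C2). By the first condition on $r$, the string $z|_X$ is within distance $\delta$ of the canonical string of some valid pair. One codeword copy then has at most a fraction $2\delta\le\delta_0$ of errors. Hence Dec does output a valid pair $(x,y)$.

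At most $2\delta mN$ bits of $z|_X$ differ from the canonical string of this pair. So at most a fraction $2b\delta\le\zeta/2$ of the pairs $(u,i)$ display a symbol other than $x_u$.

Suppose that $x$ disagreed with $\tilde x$ in more than $\zeta\ell$ specified positions. Then more than a fraction $\zeta/2$ of the pairs would produce a claim contradicting $\tilde x$. The fraction of tests with no such claim would be less than $(1-\zeta/2)^r<\zeta$, contrary to the hypothesis. This proves (C2). ■
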